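# Exactness of the Birkhoff Relaxation for Learning Bayesian Networks: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable ordering of a Gaussian Bayesian network can be relaxed from a permutation matrix to a doubly stochastic matrix $P$, with a penalty $-\mu\|P\|_F^2$ that draws $P$ back to the vertices. We ask how large $\mu$ must be for the relaxation to be exact. The known sufficient condition makes the objective concave, and requires $\mu$ to exceed the condition number $\kappa$ of the covariance matrix. We show that the sharp threshold for a correctly specified Cholesky factor is $1+\log\kappa$. We also identify the smallest exact penalty on the singular values of $P$, and determine the order of the threshold under misspecification. Finally, we treat the ordering and the Cholesky factor as both unknown. For bounded-degree, strongly faithful networks, and $\mu$ above a sharp constant of the same logarithmic form, the global minimizers of the relaxed score recover the Markov equivalence class from $O(\log p)$ observations.

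## 1 Introduction

Bayesian networks describe the dependence among $p$ variables by a directed acyclic graph (DAG). Score-based methods learn the DAG by optimizing a penalized likelihood, and their main obstacle is acyclicity. One remedy is a smooth acyclicity constraint [2]. Another is to search over orderings of the variables [3], [4]. For Gaussian data, the second approach leads to a score in a permutation matrix $P$ and a sparse Cholesky factor $L$ [5].

Dallakyan and Pourahmadi [1] let $P$ range over the Birkhoff polytope and, following [6], subtract $\mu\|P\|_F^2$ from the score. They describe two extremes. For small $\mu$ the ordering step is convex, but its solution stays away from the permutations. For $\mu>\lambda_{\max}(L^tL)\lambda_{\max}(S)$, where $S$ is the sample covariance, the step is concave and its solution is a permutation. They report, however, that for large $\mu$ their algorithm stalls at a vertex determined by its starting point. The choice of $\mu$ for $n\ll p$ and consistency for unknown $P$ are left open.

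This raises the question that we study: *at which value of $\mu$ between the two extremes does the relaxation become exact?*

To our knowledge, concavity is the best available general condition for exactness of this penalty. It is the endpoint of path-following methods for graph matching [7], and Dym, Maron and Lipman [8] refine it by restricting the Hessian to the affine hull of the polytope. Other penalties are known to be exact for sufficiently large parameters [9]. Results for random graphs [10], [11] concern different objectives. The closest work is that of Han, Rigollet and Stepaniants [12]. They observe that the unpenalized relaxation of this same likelihood is not tight, and turn to a different, concave objective.

We find that exactness occurs exponentially earlier than concavity.

First, for the true Cholesky factor and a covariance matrix of condition number $\kappa$, the worst-case threshold is exactly $1+\log\kappa$. For $\kappa=100$ this is about $5.6$. The constant comes from a truncated log-determinant, which we show to be the smallest exact spectral penalty. Second, for an arbitrary Cholesky factor the threshold increases by at most $7\sqrt{\kappa\Delta}$, where $\Delta$ measures the lack of fit, and this order is attained. Third, a logarithmic threshold governs the joint minimization over $L$ and $P$ when $n\gtrsim\log p$. In this regime the concavity level is of order at least $p/n$, while the threshold is constant.

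Section 2 reviews Gaussian networks. Section 3 defines the relaxed score and states our main inequality. Section 4 treats the ordering step and Section 5 the joint problem. Section 6 concludes, and the proofs are in the Supplementary.

## 2 Bayesian Networks

For a DAG $\mathcal G$ on $\{1,\dots,p\}$, $p\ge2$, let $\mathrm{pa}_{\mathcal G}(j)$ be the parents of $j$, let $\mathrm{fa}_{\mathcal G}(j)=\mathrm{pa}_{\mathcal G}(j)\cup\{j\}$, and let $|\mathcal G|$ be the number of edges. The *degree* of $\mathcal G$ is the largest number of neighbors of a node. A path $i-l-j$ with $i,j$ nonadjacent is an *unshielded triple*, and it is a *v-structure* if $i\to l\leftarrow j$. Two DAGs are Markov equivalent if and only if they have the same adjacencies and v-structures [13].

Write $\mathcal P_p$ for the permutation matrices and $\mathcal D_p$ for their convex hull, the doubly stochastic matrices. Let $\Pi\in\mathcal P_p$ list the nodes in a topological order of $\mathcal G$. Then $N_p(0,\Sigma)$ is Markov to $\mathcal G$ exactly when
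$$\Sigma^{-1}=\Pi^tL^tL\Pi,$$
where $L$ is lower triangular with positive diagonal and its nonzero off-diagonal entries correspond to edges of $\mathcal G$. Conversely, every pair $(L,\Pi)$ defines a DAG.

We use $\langle A,B\rangle=\operatorname{tr}(A^tB)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_{\max}$.

## 3 The Score Function

Let $\mathbf X$ have $n$ independent $N_p(0,\Sigma)$ rows, and let $S=\mathbf X^t\mathbf X/n$. For $P\in\mathcal D_p$, let $1\ge x_1\ge\dots\ge x_p\ge0$ be the eigenvalues of $P^tP$, and put
$$\delta(P)=p-\|P\|_F^2=\sum_i(1-x_i).$$
This vanishes exactly on $\mathcal P_p$. For $\mu\geq0$, the relaxed score is
$$Q_\mu(L,P)=\operatorname{tr}(LPSP^tL^t)-2\sum_j\log L_{jj}+\sum_{j<i}\rho(L_{ij})+\mu\,\delta(P).\tag{1}$$
Here $\rho$ is the minimax concave penalty [14], equal to $\lambda|x|-x^2/(2\gamma)$ for $|x|<\gamma\lambda$ and to $\gamma\lambda^2/2$ otherwise.

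For fixed $\Theta=L^tL$, the *ordering step* minimizes
$$F_\mu(P)=\operatorname{tr}(\Theta PSP^t)+\mu\,\delta(P)$$
over $\mathcal D_p$. Up to a factor of two and an additive constant this is the problem of [1], with the same $\mu$. Its *exactness threshold* is
$$\mu^*(\Theta,S)=\sup_{P\in\mathcal D_p\setminus\mathcal P_p}\frac{\min_{\Pi\in\mathcal P_p}F_0(\Pi)-F_0(P)}{\delta(P)}.\tag{2}$$
For $\mu>\mu^*$, the minimizers of $F_\mu$ are exactly the optimal permutations. For $\mu<\mu^*$, no permutation is a minimizer.

For positive definite $\Theta$ and $\Sigma$, define
$$D(\Theta,P;\Sigma)=\operatorname{tr}(\Theta P\Sigma P^t)-p-\log\det(\Theta\Sigma).$$
At a permutation, this is twice the Kullback–Leibler divergence of $N_p(0,P\Sigma P^t)$ from $N_p(0,\Theta^{-1})$. Elsewhere it can be negative, because the score omits the Jacobian of $X\mapsto PX$. The next lemma limits how negative it can be. For $\kappa\ge1$, let
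$$g_\kappa(x)=\begin{cases}1+\log\kappa-\kappa x,&0\le x\le1/\kappa,\\-\log x,&1/\kappa\le x\le1.\end{cases}$$

**Lemma 1.** *Let $\kappa\ge\max\{1,\lambda_{\max}(\Theta)\lambda_{\max}(\Sigma)\}$ and $P\in\mathcal D_p$.*

*a. $D(\Theta,P;\Sigma)\ge-\sum_ig_\kappa(x_i)\ge-(1+\log\kappa)\,\delta(P)$.*

*b. For every $\eta>0$,*
$$D(\Theta,P;\Sigma)+(1+\log\kappa+\eta)\,\delta(P)\ \ge\ \min\Big\{\eta,\frac1{2\kappa}\Big\}\,\big\|\Sigma^{1/2}P^t\Theta P\Sigma^{1/2}-I\big\|_F^2 .$$

## 4 The Exactness Threshold

### 4.1 A Correctly Specified Cholesky Factor

Suppose that $S=\Sigma$ and that $L$ is the true factor. After relabeling the variables, $\Theta=\Sigma^{-1}$, and the identity is an optimal permutation with $F_0(I)=p$. Write $\mu^*(\Sigma)=\mu^*(\Sigma^{-1},\Sigma)$. The conditions in [1] give convexity for $\mu\le1/\kappa$ and concavity for $\mu>\kappa$, where $\kappa$ is the condition number of $\Sigma$.

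**Theorem 1.** *Let $\Sigma$ have distinct eigenvalues $s_1<\dots<s_m$, and let $\kappa=s_m/s_1$.*

*a. We have*
$$1\le\mu^*(\Sigma)\le1+\sum_{k<m}\Big(1-\frac{s_k}{s_{k+1}}\Big)\le\min\{m,\,1+\log\kappa\}.$$

*b. For any $0<s_1<\dots<s_m$, the middle inequality is an equality for some network of degree at most one on $2m$ nodes with these eigenvalues. Consequently, the supremum of $\mu^*(\Sigma)$ over all $p$ and all $\Sigma$ of condition number $\kappa$ is exactly $1+\log\kappa$.*

*c. The same supremum taken over correlation matrices exceeds $\log\kappa$.*

Part (c) shows that standardizing the variables does not remove the logarithm. In the examples of part (b), concavity requires $\mu\ge\kappa$ even after the refinement of [8]. The proof of the upper bound in (a) adapts the dual variables that Anstreicher and Brixius [15] use for the orthogonal relaxation of quadratic assignment.

### 4.2 The Smallest Exact Penalty

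The Frobenius penalty is linear in the $x_i$. The next result describes all functions of the $x_i$ that could replace it.

**Theorem 2.** *Let $\kappa\ge1$, and let $g:[0,1]\to\mathbb R$ satisfy $g(1)=0$. The identity minimizes*
$$\operatorname{tr}(\Sigma^{-1}P\Sigma P^t)+\sum_ig(x_i)$$
*over $\mathcal D_p$, for every $p$ and every $\Sigma$ of condition number at most $\kappa$, if and only if $g\ge g_\kappa$ on $[0,1]$.*

As $\kappa\to\infty$, the penalty $\sum_ig_\kappa(x_i)$ tends to the omitted Jacobian term $-\log\det(P^tP)$. The Frobenius penalty with $\mu=1+\log\kappa$ is the chord of the convex function $g_\kappa$.

### 4.3 Stationary Points

A matrix $P$ is *stationary* if $\langle\nabla F_\mu(P),P'-P\rangle\ge0$ for all $P'\in\mathcal D_p$. The following bound gives a reason to keep $\mu$ close to the threshold.

**Proposition 1.** *In the setting of Section 4.1, every stationary point satisfies*
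$$F_\mu(P)-F_\mu(I)\le(\mu-1)(p-\operatorname{tr}P).$$
*For every even $p$ and $\kappa>1$, there are a $\Sigma$ of condition number $\kappa$ and a permutation $\Pi$ that is stationary for all $\mu\ge\kappa$, with $F_\mu(\Pi)-F_\mu(I)=\frac p2(\kappa+\kappa^{-1}-2)$.*

Thus, at $\mu=1+\log\kappa$, the true ordering is a global minimizer and no stationary point exceeds the minimum by more than $p\log\kappa$. In the concave range, the excess can be of order $p\kappa$.

### 4.4 An Arbitrary Cholesky Factor

During an alternating minimization, $L$ need not fit the data well. The next bound is deterministic and covers every positive definite pair.

**Theorem 3.** *For positive definite $\Theta$ and $S$, let $\kappa=\max\{1,\lambda_{\max}(\Theta)\lambda_{\max}(S)\}$ and $\Delta=\min_{\Pi\in\mathcal P_p}D(\Theta,\Pi;S)$.*

*a. $\mu^*(\Theta,S)\le1+\log\kappa+7\sqrt{\kappa\Delta}$.*

*b. For every $K\ge1$ and $0\le\Delta\le K-1$, there is a pair with this value of $\Delta$, with $K\le\kappa\le2K$, and with $\mu^*(\Theta,S)\ge1+\frac12\sqrt{K\Delta}$.*

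Any permutation gives an upper bound on $\Delta$, so (a) yields a computable choice of $\mu$. It improves on the concavity level in order of magnitude whenever $\kappa\to\infty$ and $\Delta=o(\kappa)$. By (b), no such improvement is possible in general when $\Delta$ is of order $\kappa$.

## 5 Statistical Properties

We now minimize (1) over both arguments, allowing $S$ to be singular. Fix $d\ge1$, $0<M_0<M$ and $\beta,\gamma,\eta>0$. We assume the following.

- **A1** *Sparsity:* $N_p(0,\Sigma)$ is Markov to a DAG $\mathcal G$ of degree at most $d$.
- **A2** *Bounded eigenvalues:* the eigenvalues of $\Sigma^{-1}$ lie in $[M_0+\eta,\,M-\eta]$.
- **A3** *Restricted strong faithfulness:* for $|A|\le d$ and $i,j\notin A$, the partial correlation of $X_i$ and $X_j$ given $X_A$ is at least $\beta$ in absolute value in each of these cases:
  - $i$ and $j$ are adjacent in $\mathcal G$;
  - $i\to l\leftarrow j$ is a v-structure of $\mathcal G$ and $l\in A$;
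  - $i-l-j$ is any other unshielded triple of $\mathcal G$ and $l\notin A$.

Assumption A3 is the condition studied in [16] for the PC algorithm.

Let $\mathcal L$ be the set of lower triangular matrices $L$ with positive diagonal whose DAG has degree at most $d$ and for which the eigenvalues of $L^tL$ lie in $[M_0,M]$. Some upper bound on $L$ is necessary. Indeed, let $J$ be the matrix of ones. If $P=J/p$ and the second row of $L$ is $\tau(e_2-e_1)^t$, then $Q_\mu\to-\infty$ as $\tau\to\infty$.

Let $\hat\Theta$ be the maximum likelihood estimate of $\Sigma^{-1}$ computed with $\mathcal G$ known. Call $(L,\Pi)$ an *oracle pair* if $\Pi\in\mathcal P_p$, $\Pi^tL^tL\Pi=\hat\Theta$, and the DAG of the pair is Markov equivalent to $\mathcal G$.

**Theorem 4.** *Assume A1–A3. There are $c_0,C_0>0$, depending only on $d,M_0,M,\beta,\gamma,\eta$, with the following property. If*
$$C_0\sqrt{\log p/n}\le\lambda\le c_0,$$
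*then, with probability at least $1-1/p$, these statements hold for the minimization of $Q_\mu$ over $\mathcal L\times\mathcal D_p$.*

*a. For every $\mu\ge1+\log\big(M\lambda_{\max}(\Sigma)\big)+\eta$, the global minimizers are exactly the oracle pairs.*

*b. If $p\ge C_0$ and $\mu\le1+\log\big(M(\det\Sigma)^{1/p}\big)-\eta$, no global minimizer has $P\in\mathcal P_p$.*

*c. If $\mathcal G$ has two isolated nodes of variance $\lambda_{\max}(\Sigma)$, the conclusion of (b) holds for every $\mu\le1+\log\big(M\lambda_{\max}(\Sigma)\big)-\eta$.*

For every network covered by the theorem, (a) and (b) locate the threshold to within the logarithm of the condition number of $\Sigma$. By (c), the constant in (a) cannot be lowered.

**Corollary 1.** *On the event of Theorem 4, let $L$ belong to an oracle pair and let $\kappa$ be the condition number of $\Sigma$. Then $\mu^*(L^tL,S)\le1+\log\kappa+\eta$.*

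For comparison, the concavity level in [1] is at least $M_0\operatorname{tr}(S)/n$, because $S$ has rank at most $n$. It therefore diverges when $p/n\to\infty$.

When $P$ is restricted to permutations, high-dimensional guarantees for penalized scores are known [4], [17]. Related guarantees hold for programs with an exact acyclicity constraint [18]. In those problems every feasible point is a DAG. The new content of Theorem 4 is that all fractional orderings are excluded at a sharp, dimension-free value of $\mu$.

## 6 Conclusion

The Birkhoff relaxation of the Cholesky score becomes exact at a penalty logarithmic in the condition number, far below the level that makes it concave. This holds for the ordering step with a well-fitting Cholesky factor, and for the joint estimator in high dimensions.

Apart from Proposition 1, our results concern global minimizers of a non-convex problem. They do not give a polynomial-time algorithm, nor do they show that the iterates of [1] reach such a minimizer. It remains open whether Theorem 4 holds without the bound on the degree.

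## Supplementary: Proofs

Throughout, $\psi(a)=a-1-\log a\geq0$. From $\psi(a)=\int_1^a(y-1)y^{-1}dy$ we have
$$\psi(a)\ge\frac{(a-1)^2}{2\max\{1,a\}}.\tag{3}$$

### Proof of Lemma 1

Invertible matrices are dense in $\mathcal D_p$, so by continuity we may take $P$ invertible. Let $Y=\Theta^{1/2}P\Sigma^{1/2}$, and let $a_1\ge\dots\ge a_p$ be the eigenvalues of $Y^tY$. The $i$th singular value of $Y$ is at most $\|\Theta^{1/2}\|_2\|\Sigma^{1/2}\|_2$ times that of $P$. Hence $0<a_i\le\kappa x_i$. Also $\prod a_i=\det(\Theta\Sigma)\prod x_i$, which gives
$$D(\Theta,P;\Sigma)=\sum_i\big[\psi(a_i)+\log x_i\big].\tag{4}$$

**(a)** If $x_i\ge1/\kappa$, the $i$th term is at least $\log x_i=-g_\kappa(x_i)$. Otherwise $a_i\le\kappa x_i<1$. Since $\psi$ decreases on $(0,1]$, the term is then at least $\psi(\kappa x_i)+\log x_i=-g_\kappa(x_i)$. Finally, $g_\kappa$ is convex with $g_\kappa(0)=1+\log\kappa$ and $g_\kappa(1)=0$, so $g_\kappa(x)\le(1+\log\kappa)(1-x)$.

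**(b)** Put $\mu=1+\log\kappa+\eta$ and $c=\min\{\eta,1/(2\kappa)\}$. By (4), it suffices to show that
$$\psi(a)+\log x+\mu(1-x)\ge c(a-1)^2\qquad\text{for }0<a\le\kappa,\ \ a/\kappa\le x\le1 .$$
The left side is concave in $x$, so we check the endpoints. At $x=1$, use (3). At $x=a/\kappa$, the left side equals $a-1-\log\kappa+\mu(1-a/\kappa)$. This is affine in $a$, with value $\eta\ge c$ at $a=0$ and value $\psi(\kappa)\ge c(\kappa-1)^2$ at $a=\kappa$. It therefore dominates the convex function $c(a-1)^2$ on $[0,\kappa]$. ∎

### Proof of Theorem 1

**(a)** Take a permutation $\Pi\ne I$ and let $V=\Pi-I$. As $\tau\downarrow0$,
$$F_0(I+\tau V)=p+2\tau\operatorname{tr}V+O(\tau^2),\qquad\delta(I+\tau V)=-2\tau\operatorname{tr}V+O(\tau^2).$$
Hence $\mu^*\ge1$.

For the upper bound, define $h(s_k)=\sum_{l<k}(1-s_l/s_{l+1})\geq 0$. Any two eigenvalues $s,s'$ satisfy
$$s'/s\ge1+h(s')-h(s).$$
For $s'>s$, this follows from $h(s')-h(s)\le\log(s'/s)\le s'/s-1$. For $s'<s$, it follows from $\sum_l(1-y_l)\ge1-\prod_ly_l$ for $y_l\in[0,1]$.

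Let $\tilde P$ represent $P$ in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\nu_1,\dots,\nu_p$. Since $\|\tilde P\|_2\le1$, its squared row norms $r_i$ and squared column norms $c_j$ are at most one. Thus
$$\begin{aligned}F_0(P)=\sum_{i,j}\tilde P_{ij}^2\frac{\nu_j}{\nu_i}&\ge\|P\|_F^2+\sum_jh(\nu_j)c_j-\sum_ih(\nu_i)r_i\\&\ge\|P\|_F^2-\sum_jh(\nu_j)(1-c_j)\ \ge\ p-\big(1+h(s_m)\big)\delta(P).\end{aligned}$$
So $\mu^*\le1+h(s_m)$, and $h(s_m)\le\min\{m-1,\log\kappa\}$.

**(b)** Let $u=(1,1)^t/\sqrt2$, $v=(1,-1)^t/\sqrt2$ and $\Gamma=\operatorname{diag}(s_1,\dots,s_m)$. For $\sigma\in[0,1]$, let $U_\sigma$ be the $m\times m$ matrix with ones at the positions $(k+1,k)$, with $\sigma$ at $(1,m)$, and with zeros elsewhere. Define
$$\Sigma=s_1I_m\otimes uu^t+\Gamma\otimes vv^t,\qquad P_\sigma=U_1\otimes uu^t+U_\sigma\otimes vv^t .$$
The matrix $\Sigma$ is block diagonal with $2\times2$ blocks, so its DAG has degree at most one. The matrix $P_\sigma$ shifts these blocks cyclically, and mixes one of them by $uu^t+\sigma vv^t\in\mathcal D_2$. Hence $P_\sigma\in\mathcal D_{2m}$, and its singular values are $1,\dots,1,\sigma$. The $u$-part contributes $m$ to $F_0(P_\sigma)$, and the $v$-part contributes $\sum_{k<m}s_k/s_{k+1}+\sigma^2s_m/s_1$. Therefore
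$$p-F_0(P_\sigma)=1+\sum_{k<m}\Big(1-\frac{s_k}{s_{k+1}}\Big)-\sigma^2\frac{s_m}{s_1}.\tag{5}$$
Taking $\sigma=0$, for which $\delta(P_0)=1$, gives equality. With $s_k=\kappa^{(k-1)/(m-1)}$, the sum in (5) tends to $\log\kappa$ as $m\to\infty$.

The matrix $(e_1\otimes v)(e_m\otimes v)^t$ has zero row and column sums and unit Frobenius norm, and the quadratic form $F_0$ equals $\kappa$ on it. This proves the remark on concavity that follows the theorem.

**(c)** The case $\kappa=1$ follows from (a). Otherwise, let the $s_k$ increase geometrically from $2/(\kappa+1)$ to $1$, and replace $s_1I_m$ in $\Sigma$ by $2I_m-\Gamma$. Then $\Sigma$ has unit diagonal and condition number $\kappa$. Put $y=2-s_1\in(1,2)$. As $m\to\infty$, the contribution of the $u$-part, less $m$, tends to $\log y+1/y-1\le\log2-\frac12$. The limit of $p-F_0(P_0)$ is therefore at least $\frac32+\log(\kappa+1)-2\log2>\log\kappa$. ∎

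### Proof of Theorem 2

Sufficiency is Lemma 1(a) with $\Theta=\Sigma^{-1}$. For necessity, fix $x\in[0,1)$ and let $r=\min\{\kappa,1/x\}$. Use (5), which does not require distinct $s_k$, with $\sigma^2=x$ and $s_k=r^{(k-1)/(m-1)}$. Optimality of the identity gives $g(x)\ge p-F_0(P_\sigma)$. As $m\to\infty$, the right side tends to $1+\log r-xr=g_\kappa(x)$. ∎

### Proof of Proposition 1

We have $\nabla F_\mu(P)=2\Sigma^{-1}P\Sigma-2\mu P$ and $\operatorname{tr}(\Sigma^{-1}P\Sigma)=\operatorname{tr}P$. Stationarity with $P'=I$ therefore reads
$$F_0(P)-\mu\|P\|_F^2\le(1-\mu)\operatorname{tr}P .$$
Adding $(\mu-1)p$ to both sides gives the bound.

For the example, let $\Sigma=\operatorname{diag}(1,\kappa,\dots,1,\kappa)$, and let $\Pi$ exchange the two coordinates of each pair. The gradient at $\Pi$ vanishes off the support of $\Pi$. On the support, its entries are $2(\kappa^{\pm1}-\mu)\le0$. Hence $\Pi$ is stationary, and $F_0(\Pi)=\frac p2(\kappa+\kappa^{-1})$. ∎

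### Proof of Theorem 3

**(a)** If $\Delta=0$, apply Lemma 1(a). Otherwise, set $\eta=7\sqrt{\kappa\Delta}$ and $\mu=1+\log\kappa+\eta$. Suppose that $F_\mu$ has a minimizer $P\notin\mathcal P_p$, and write $\delta=\delta(P)$. We derive a contradiction.

We must have $\mu\le\kappa$, since otherwise $F_\mu$ is strictly concave. Minimality and Lemma 1(a) give
$$\eta\delta\le D(\Theta,P;S)+\mu\delta\le\Delta.$$
Hence $\kappa\delta\le\eta/49$ and $\delta\le1/49$. In particular $x_p\ge1-\delta>0$ and $\mu\ge1+49\delta$, so that $-\sum_i\log x_i\le\delta/(1-\delta)\le\mu\delta$. By (4), the squared singular values $a_i$ of $Y=\Theta^{1/2}PS^{1/2}$ satisfy
$$\psi(a_i)\le\Delta.\tag{6}$$

Write $P$ as an average of permutations. One of them, $\Pi$, has $\langle P,\Pi\rangle\ge\|P\|_F^2$. Replacing $(P,S)$ by $(P\Pi^t,\Pi S\Pi^t)$, we may assume that $\Pi=I$. Then $\tau=p-\operatorname{tr}P\in(0,\delta]$. The matrix $V=P-I$ has $i$th row of Euclidean norm at most $\sqrt2(1-P_{ii})$, so $\|V\|_F\le\|V\|_*\le\sqrt2\,\tau$.

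All $P_{ii}$ are positive, so $P+\theta V\in\mathcal D_p$ for small $\theta$ of either sign. The derivative of $F_\mu$ along $V$ therefore vanishes. With $W=\Theta^{1/2}VS^{1/2}$, this says that
$$\langle Y,W\rangle=\mu\langle P,V\rangle=\mu(\|V\|_F^2-\tau)\le-\mu\tau(1-2\delta).$$
Moreover, $\|W\|_*\le\sqrt{2\kappa}\,\tau$ and
$$\langle Y^{-t},W\rangle=\operatorname{tr}(P^{-1}V)=-\tau-\operatorname{tr}(P^{-1}V^2)\ge-\tau(1+3\delta).$$
These estimates give two bounds:
$$\mu(1-2\delta)\le\sqrt{2\kappa}\,\|Y\|_2,\qquad\mu(1-2\delta)\le1+3\delta+\sqrt{2\kappa}\,\|Y-Y^{-t}\|_2.\tag{7}$$

If $\Delta>1$, then (6) and $\psi(a)\ge a/2-\log2$ give $a_i\le4\Delta$. The first bound in (7) becomes $\frac{47}{49}\eta\le\sqrt{8\kappa\Delta}$, which is false.

If $\Delta\le1$, then (6) gives $a_i\ge e^{-2}$. By (3),
$$\|Y-Y^{-t}\|_2^2=\max_i\frac{(a_i-1)^2}{a_i}\le2e^2\Delta .$$
The second bound in (7) now yields
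$$\eta\le\mu-1\le5\kappa\delta+2e\sqrt{\kappa\Delta}\le\Big(\frac5{49}+\frac{2e}7\Big)\eta<\eta,$$
which is again false.

**(b)** Take
$$\Theta=\begin{pmatrix}1&0\\0&K\end{pmatrix},\qquad S=\begin{pmatrix}1&-\sqrt{\Delta/K}\\-\sqrt{\Delta/K}&(1+\Delta)/K\end{pmatrix}.$$
Then $\det(\Theta S)=1$, $1\le\lambda_{\max}(S)\le2$ and $F_0(I)=2+\Delta$. The transposition $\Pi$ has $F_0(\Pi)-F_0(I)=(K-1-\Delta)(1-1/K)\ge0$, so the misfit is $\Delta$. Along $I+\tau(\Pi-I)$, as $\tau\downarrow0$, the ratio in (2) tends to $1+\frac\Delta2+\frac12(1+K)\sqrt{\Delta/K}$. ∎

### Proof of Theorem 4 and Corollary 1

The constants $c,C,C_1$ depend only on $d,M_0,M,\beta,\gamma,\eta$, and not on $c_0$ or $C_0$. By Bernstein's inequality and a union bound, with probability at least $1-1/p$,
$$\|S-\Sigma\|_{\max}\le\varepsilon:=C_1\sqrt{\log p/n}.$$
The rest of the argument is deterministic on this event. Put $w=\gamma\lambda^2/2$. By taking $C_0$ large and $c_0$ small, we can make $\lambda$, $\varepsilon/\lambda$ and
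$$\zeta=\varepsilon^2/w+\varepsilon+w$$
as small as needed.

**Step 1: Regression maps.** Call a symmetric matrix $T$ *regular* if its principal submatrices of order at most $d+2$ have eigenvalues in $[1/(2M),2/M_0]$. Both $\Sigma$ and $S$ are regular. Write $[T_A^{-1}]$ for the inverse of the principal submatrix on $A$, padded with zeros.

For a DAG $\mathcal H$ of degree at most $d$ and $A=\mathrm{fa}_{\mathcal H}(j)$, let
$$z_j^{\mathcal H}(T)=[T_A^{-1}]e_j\Big/\sqrt{[T_A^{-1}]_{jj}} .$$
This is the unique vector $z$ supported on $A$ with $z(j)>0$ and $Tz=e_j/z(j)$ on $A$. Define
$$K_{\mathcal H}(T)=\sum_jz_j^{\mathcal H}(T)z_j^{\mathcal H}(T)^t=\sum_j\Big([T_{\mathrm{fa}(j)}^{-1}]-[T_{\mathrm{pa}(j)}^{-1}]\Big),$$
where the second equality is the Schur complement formula.

Suppose that $T^{-1}=\sum_jy_jy_j^t$, with $y_j$ supported on $\mathrm{fa}_{\mathcal H}(j)$ and $y_j(j)>0$. In a topological order, the matrix $L$ with rows $y_j^t$ is lower triangular and $TL^t=L^{-1}$. Hence
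$$y_j=z_j^{\mathcal H}(T),\qquad K_{\mathcal H}(T)=T^{-1}.\tag{8}$$

On regular matrices, the vectors $z_j$ and the partial correlations given at most $d$ variables are bounded Lipschitz functions of the relevant submatrix. Each node lies in at most $d+1$ families. So, for regular $T$ and $T'$,
$$\sum_j\|z_j^{\mathcal G}(T)-z_j^{\mathcal G}(T')\|^2+\|K_{\mathcal G}(T)-K_{\mathcal G}(T')\|_F^2\le C\|T-T'\|_F^2.\tag{9}$$
Each row of $K_{\mathcal G}$ has at most $(d+1)^2$ nonzero entries, so also
$$\|K_{\mathcal G}(T)-K_{\mathcal G}(T')\|_2\le C\|T-T'\|_{\max}.\tag{10}$$

**Step 2: Comparing two DAGs.** Let $k_+$ count the pairs adjacent in $\mathcal H$ but not in $\mathcal G$, and let $k_-$ count the reverse. Let $k_v$ count the triples that are unshielded in both DAGs and are a v-structure in exactly one. Call these pairs and triples *discrepancies*. We claim that
$$K_{\mathcal H}(T)-K_{\mathcal G}(T)\ \text{ has at most }\ C(k_++k_-+k_v)\ \text{ nonzero entries.}\tag{11}$$

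We use the characteristic imset of Studený, Hemmecke and Lindner [19]. Let $\mathcal C(\mathcal H)$ consist of the sets $B$ that contain a node $j$ with $B\setminus\{j\}\subseteq\mathrm{pa}_{\mathcal H}(j)$. This node is unique, by acyclicity. Möbius inversion gives
$$K_{\mathcal H}(T)=\sum_{B\in\mathcal C(\mathcal H)}N_B,\qquad N_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}[T_A^{-1}],$$
and $N_B$ is supported on $B\times B$.

Suppose that $B\in\mathcal C(\mathcal G)$, with distinguished node $j$, contains no discrepancy. Let $i$ be the last node of $B$ in a topological order of $\mathcal H$. If $i$ were nonadjacent to another node $l\in B$, then $i\to j\leftarrow l$ would be a v-structure of $\mathcal G$, and hence of $\mathcal H$. This contradicts the choice of $i$. So all other nodes of $B$ are parents of $i$ in $\mathcal H$, and $B\in\mathcal C(\mathcal H)$.

The same argument applies with the two DAGs exchanged. Thus every set in exactly one of $\mathcal C(\mathcal G)$ and $\mathcal C(\mathcal H)$ contains a discrepancy. These sets have at most $d+1$ elements, and each node lies in at most $C$ of them. This proves (11).

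**Step 3: The oracle pairs.** Node-wise least squares gives $\hat\Theta=K_{\mathcal G}(S)$. Let $\hat\Sigma=\hat\Theta^{-1}$ and $E=S-\hat\Sigma$. By (8) and (10), $\|\hat\Theta-\Sigma^{-1}\|_2\le C\varepsilon$. Hence the eigenvalues of $\hat\Theta$ lie in $[M_0,M]$, and
$$\|\hat\Sigma-\Sigma\|_2\le C\varepsilon,\qquad\|E\|_{\max}\le C\varepsilon .$$
By (8), $\hat z_j:=z_j^{\mathcal G}(S)=z_j^{\mathcal G}(\hat\Sigma)$. Therefore
$$E\hat z_j=0\ \text{ on }\ \mathrm{fa}_{\mathcal G}(j),\tag{12}$$
and in particular $\operatorname{tr}(S\hat\Theta)=p$.

If $\mathcal H$ is Markov equivalent to $\mathcal G$, then $K_{\mathcal H}(S)=\hat\Theta$ by (11). In any topological order of $\mathcal H$, the Cholesky factor of $\hat\Theta$ therefore has rows $z_j^{\mathcal H}(S)$. Up to sign, the entry for an edge $i\to j$ is a sample partial correlation multiplied by $[S_{\mathrm{fa}(j)}^{-1}]_{ii}^{1/2}$. By A3, its absolute value is at least $(\beta/2)\sqrt{M_0/2}\ge\gamma\lambda$. So oracle pairs exist, are feasible, and all have the score
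$$Q^*=p+\log\det\hat\Sigma+w|\mathcal G| .$$

**Step 4: A bound on the sampling error.** Let $\Theta'$ be a precision matrix that is Markov to a DAG $\mathcal H$ of degree at most $d$, with eigenvalues in $[M_0/2,2M]$. Put $r=\|\Theta'-\hat\Theta\|_F$. We show that
$$k_-+k_v\le Cr^2,\tag{13}$$
$$\langle E,\Theta'\rangle+w(|\mathcal H|-|\mathcal G|)\ge\frac w2k_+-C\zeta r^2.\tag{14}$$
The matrix $\Sigma'=\Theta'^{-1}$ is regular, and $\|\Sigma'-\hat\Sigma\|_F\le Cr$.

Each discrepancy counted by $k_-+k_v$ has endpoints $i,j$ that are nonadjacent in $\mathcal H$. Let $j$ be the later one in a topological order of $\mathcal H$, and let $A=\mathrm{pa}_{\mathcal H}(j)$. Under $\Sigma'$, the partial correlation of $i$ and $j$ given $A$ is zero. For a triple $i-l-j$, we have $l\in A$ exactly when the triple is not a v-structure of $\mathcal H$, that is, exactly when it is one of $\mathcal G$. So A3 applies in every case, and under $\hat\Sigma$ the same partial correlation is at least $\beta/2$ in absolute value.

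The submatrix of $\Sigma'-\hat\Sigma$ on $A\cup\{i,j\}$ thus has Frobenius norm at least $c$. This set lies within distance two of $j$ in the union of the two skeletons, and at most $d+d^2$ discrepancies share the same $j$. Each matrix entry is therefore used at most $C$ times, and summing squares gives (13).

Next, write
$$\langle E,\Theta'\rangle=\langle E,\Theta'-K_{\mathcal G}(\Sigma')\rangle+\langle E,K_{\mathcal G}(\Sigma')\rangle .$$
By (8), (11) and (13), the matrix $\Theta'-K_{\mathcal G}(\Sigma')$ has at most $C(k_++r^2)$ nonzero entries. By (9) and $K_{\mathcal G}(\hat\Sigma)=\hat\Theta$, its Frobenius norm is at most $Cr$. The first term is thus at most $C\varepsilon(\sqrt{k_+}\,r+r^2)$ in absolute value.

By (12), the second term equals $\sum_jy_j^tEy_j$, where $y_j=z_j^{\mathcal G}(\Sigma')-\hat z_j$ has at most $d+1$ nonzero entries. By (9), it is at most $C\varepsilon r^2$ in absolute value.

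Finally, $|\mathcal H|-|\mathcal G|=k_+-k_-$, and $C\varepsilon\sqrt{k_+}\,r\le\frac w2k_++C^2\varepsilon^2r^2/(2w)$. Together with (13), this proves (14).

**Step 5: Proof of (a) and Corollary 1.** Take any $(L,P)\in\mathcal L\times\mathcal D_p$, and write $\Theta=L^tL$, $\delta=\delta(P)$ and
$$R^2=\|P^t\Theta P-\hat\Theta\|_F^2+\delta .$$
By the definitions,
$$Q_\mu(L,P)-Q^*=\big[D(\Theta,P;\hat\Sigma)+\mu\delta\big]+\langle E,P^t\Theta P\rangle+\sum_{j<i}\rho(L_{ij})-w|\mathcal G|.\tag{15}$$
Apply Lemma 1(b) with $\kappa=M\lambda_{\max}(\hat\Sigma)\in[1,M/M_0]$ and with $\eta/3$ in place of $\eta$. Since $\mu\ge1+\log\kappa+2\eta/3$, the bracket is at least $cR^2$.

We now round $(L,P)$. Choose $\Pi\in\mathcal P_p$ with $\langle P,\Pi\rangle\ge\|P\|_F^2$. Then $\|P-\Pi\|_1\le2\delta$ and $\|P-\Pi\|_F^2\le\delta$. Write $L=L_1+L_2$, where $L_2$ holds the off-diagonal entries smaller than $\gamma\lambda$ in absolute value, and let $\xi=\|L_2\|_1$. Let $\mathcal H$ be the DAG of $(L_1,\Pi)$, and let $\Theta'=\Pi^tL_1^tL_1\Pi$. Then
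$$\sum_{j<i}\rho(L_{ij})\ge w|\mathcal H|+\frac{\lambda\xi}2,\qquad\|L_2\|_F^2\le\gamma\lambda\xi,\qquad\|L_2\|_2\le d\gamma\lambda .$$
The last bound places the eigenvalues of $\Theta'$ in $[M_0/2,2M]$, so Step 4 applies.

The matrices $L,L_1,P,\Pi$ have absolute row and column sums at most $C$. Expanding $Z=P^t\Theta P-\Theta'$ as a telescoping sum of four products gives
$$\|Z\|_1\le C(\delta+\xi),\qquad\|Z\|_F^2\le C(\delta+\lambda\xi).$$
Hence $|\langle E,Z\rangle|\le C\varepsilon(\delta+\xi)$ and $r^2\le C(R^2+\lambda\xi)$. Substituting these bounds and (14) into (15),
$$\begin{aligned}Q_\mu(L,P)-Q^*&\ge cR^2+\frac w2k_++\frac{\lambda\xi}2-C\zeta(R^2+\lambda\xi)-C\varepsilon(\delta+\xi)\\&\ge\frac c2R^2+\frac w2k_++\frac{\lambda\xi}4 .\end{aligned}\tag{16}$$
So $Q^*$ is the minimum, and every minimizer has $R=\xi=k_+=0$. Then $P=\Pi$, $L=L_1$ and $\Theta'=\hat\Theta$. By (13), also $k_-=k_v=0$. Thus $\mathcal H$ is Markov equivalent to $\mathcal G$, and $(L,P)$ is an oracle pair.

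If $L$ belongs to an oracle pair, then $\lambda_{\max}(\Theta)=\lambda_{\max}(\hat\Theta)$. Lemma 1(b) can then be applied with the condition number of $\hat\Sigma$, whose logarithm is within $C\varepsilon$ of that of $\Sigma$. So (16) holds for this $L$ and all $P$ at the value of $\mu$ in Corollary 1, which proves the corollary.

**Step 6: Proof of (b) and (c).** On $\mathcal L\times\mathcal P_p$ the score does not depend on $\mu$, so its minimum there is $Q^*$ by (a). It suffices to find a feasible point with a smaller score.

For (b), take $L=\sqrt M\,I$ and $P=J/p$, so that $\delta(P)=p-1$. Then
$$\begin{aligned}Q_\mu(L,P)&=\frac Mp\,\mathbf 1^tS\mathbf 1-p\log M+\mu(p-1)\\&\le p+\log\det\Sigma-\eta p+M/M_0+M\varepsilon p .\end{aligned}$$
On the other hand, $Q^*\ge p+\log\det\Sigma-C\varepsilon p$. Thus $Q_\mu(L,P)<Q^*$ when $p\ge C_0$.

For (c), let $\Lambda=\lambda_{\max}(\Sigma)$, and take an oracle pair that lists the two isolated nodes last. Their $2\times2$ block contributes $2+2\log\Lambda+O(\varepsilon)$ to $Q^*$. With $u,v$ as in the proof of Theorem 1, replace this block of $\Pi$ by $uu^t$, and this block of $L^tL$ by $\Lambda^{-1}uu^t+Mvv^t$. The new pair is feasible, has one more edge, and has $\delta=1$. The block now contributes at most
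$$1+\log\Lambda-\log M+\mu+w+O(\varepsilon).$$
The score changes by at most $\mu-1-\log(M\Lambda)+w+C\varepsilon<0$. ∎
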